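# Beyond the Root-$n$ Rate: Sharp Regret for Fairness-Oriented Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fairness-oriented individualized treatment rule (ITR) maximizes the mean outcome subject to a lower bound on a quantile of the outcome. Fang, Wang and Wang (2023) estimate such a rule within the logistic class and obtain a regret bound of order $n^{-1/2}$, using a constraint relaxed by the same order. We determine how small the expected regret can be when the constraint must hold, with no relaxation, for the outcome of a future patient. We construct one estimator whose regret, multiplied by $\sqrt{n\log n}$, converges at every distribution for which the constraint is strictly feasible. We identify the limit and prove that no estimator with the same guarantee has a smaller one at any distribution. The limit is positive only at corners of the frontier between mean and tail probability. Elsewhere the regret is at most $n^{-p/2}$ up to logarithms, where the rational number $p\in(1,2]$ describes the shape of the frontier and equals 2 at all but finitely many quantile levels. This exponent is optimal unless the frontier is flatter than a parabola or an asymptotic variance vanishes. No margin, uniqueness or density condition is needed, and the results extend to dynamic regimes.

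**Keywords:** Quantile Constraint, Individualized Treatment Rule, Sharp Constant, Risk Control

## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment from a patient's covariates. Most estimation methods maximize the mean outcome over a class of rules (Zhang et al., 2012; Zhao et al., 2012; Kitagawa and Tetenov, 2018). A high mean can coexist with a poor lower tail, which led Wang et al. (2018) to maximize a quantile instead. Fang et al. (2023) combine the two goals in the problem

$$\text{maximize } \mathbb E\{Y^*(\beta)\}\quad\text{subject to}\quad Q_\tau\{Y^*(\beta)\}\ge q. \tag{1}$$

Here $Y^*(\beta)$ is the potential outcome under a logistic stochastic rule with bounded coefficient $\beta$, and $Q_\tau$ is the $\tau$-th quantile. Their estimator solves a sample version of (1) with $q$ lowered by a multiple of $n^{-1/2}$. Their main result, Theorem 6, bounds its loss of value by $O_P(n^{-1/2})$.

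This leaves open whether the relaxation can be removed, and whether $n^{-1/2}$ is the right rate. We study both questions for a future patient treated by the estimated rule. The distribution of this patient's outcome includes the randomness of the trial. We require its $\tau$-th quantile to be at least $q$, and we measure the regret $R_n$ by the shortfall of its mean.

Our estimator meets this requirement, and at every strictly feasible distribution it satisfies

$$\sqrt{n\log n}\;R_n\longrightarrow\sigma_*\,\kappa(\lambda_-,\lambda_+). \tag{2}$$

Here $\sigma_*$ is an efficient standard deviation, $\lambda_\pm$ are the extreme Lagrange multipliers, and $\kappa$ is the value of an extremal problem for Laplace transforms. No estimator with the same guarantee improves on (2), even at a single distribution. When the multiplier is unique, the limit is zero and the gain over $n^{-1/2}$ is polynomial. In particular, $R_n=O(n^{-1}\log^6n)$ at all but finitely many $\tau$. The estimator also keeps the $O_P(n^{-1/2})$ guarantee.

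Several lines of work are close to ours. Without a constraint, Luedtke and Chambaz (2020) show that empirical maximizers have regret $o_P(n^{-1/2})$ at a fixed distribution. Sun (2021) and Xue et al. (2023) tighten an estimated constraint so that it holds with a prescribed asymptotic probability. Lei and Qu (2026) obtain asymptotic feasibility for quantile objectives under risk constraints. For convex problems, Akhtar et al. (2020) obtain no violation on average with an optimality gap of order $n^{-1/2}$.

Our averaged guarantee is the one used in conformal risk control (Angelopoulos et al., 2024). For non-monotone losses, Angelopoulos (2026) and Joshi et al. (2026) bound the average violation by $O(1/n)$ and $O(\log n/n)$ under regularity conditions. The latter also obtain exact control and an $n^{-1/2}$ optimality bound, up to score estimation error, when a fallback action that never fails is available. To our knowledge, neither the rate nor the constant in (2) has appeared before. Borrowed tools are credited where they are used.

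**Paper Organization.** Section 2 defines the criterion and the quantities in (2). Section 3 constructs the estimator, and Section 4 states the upper and lower bounds. Section 5 treats dynamic regimes, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Fairness-Oriented Regret Criterion

### 2.1 Notation and Setup

We observe $n$ independent copies of $O=(X,A,Y)$ from a randomized trial, under the usual consistency and no-interference assumptions. The covariate $X$ lies in a fixed bounded subset of $\mathbb R^d$, the treatment $A$ is binary, and $Y\in[0,1]$. The probability $\pi(x)=\mathbb P(A=1\mid X=x)$ is known and bounded away from 0 and 1. The distribution $P$ of $O$ is otherwise arbitrary. Fix $\tau,q\in(0,1)$.

Let $\mathcal B=\{\beta:\|\beta\|\le r_0\}$. The rule $\beta$ treats with probability $\operatorname{expit}(x^\top\beta)$, where $\operatorname{expit}(z)=1/(1+e^{-z})$. Its importance weight is

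$$w_\beta=\frac{A\operatorname{expit}(X^\top\beta)}{\pi(X)}+\frac{(1-A)\{1-\operatorname{expit}(X^\top\beta)\}}{1-\pi(X)}\le B,$$

for a known constant $B$. By the *design* we mean $d$, $r_0$, and the bounds on $X$ and $\pi$.

As is common in constrained learning (Agarwal et al., 2018), we allow mixtures. A mixture $f$ is a probability measure on $\mathcal B$, from which a coefficient is drawn for each patient. Put $w_f=\int w_\beta\,df$ and $c_f=w_f\mathbb 1(Y<q)$. The mean and tail probability of $f$ are

$$M(f)=\mathbb E(w_fY),\qquad C(f)=\mathbb E(c_f)=\mathbb P\{Y^*(f)<q\}. \tag{3}$$

The quantile constraint implies $C\le\tau$, and it is implied by $C<\tau$. Define the *slack*, the *frontier* and the *regret* of an estimated mixture $\hat f$ by

$$\gamma=\tau-\min_fC(f),\qquad v(s)=\max\{M(f):C(f)\le s\},\qquad R_n(\hat f)=v(\tau)-\mathbb EM(\hat f). \tag{4}$$

The function $v$ is concave and nondecreasing. The benchmark $v(\tau)$ is at least the optimal value of (1).

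A future patient treated by $\hat f$ has mean outcome $\mathbb EM(\hat f)$ and falls below $q$ with probability $\mathbb EC(\hat f)$. We call a possibly randomized estimator *valid* if, for every $\gamma_0>0$, there is an $n_0$ such that $\mathbb EC(\hat f)\le\tau$ for all $n\ge n_0$ and all $P$ with $\gamma\ge\gamma_0$.

### 2.2 A Motivating Example

Let $X\equiv1$, $\pi=1/2$ and $r_0=\log3$, so that the available treatment probabilities form $[1/4,3/4]$. Take $q=1/2$ and $\tau=1/4$. Under control, the outcome is uniform on $[0,1/2)$ with probability $0.1$ and equals $1/2$ otherwise. Under treatment, it is uniform on $[0,1/2)$ with probability $0.3$ and equals 1 otherwise. Treating with probability $3/4$ solves (1), attains $v(\tau)$, and has $C=\tau$. The frontier has slope $3/2$ to the left of $\tau$ and is flat to the right.

The following Gaussian calculation is only a guide. Regard the excess $U_0=C-\tau$ of this rule as unknown, and suppose we observe $Z\sim N(\sqrt nU_0/\sigma,1)$, where $\sigma^2=0.2475$. A valid estimator must lower the tail probability by a nonnegative amount whose mean is at least $U_0$. The plug-in amount $\sigma Z_+/\sqrt n$ has mean of order $n^{-1/2}$ at $U_0=0$. Since $e^{u-1}\ge u$, the amount

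$$\frac{\sigma}{er\sqrt n}\exp(rZ-r^2/2)$$

is also sufficient, and its mean at $U_0=0$ is only $\sigma/(er\sqrt n)$. This mean comes from $Z\approx r$, where the amount must remain bounded. Hence $r$ can grow to about $\sqrt{\log n}$. Section 4 confirms that the best regret here is asymptotic to $1.5\sigma/(e\sqrt{n\log n})$.

### 2.3 Quantities That Determine the Regret

Suppose $\gamma>0$. Let $\lambda_-\ge\lambda_+\ge0$ be the left and right derivatives of $v$ at $\tau$. We call $\tau$ a *corner* if $\lambda_->\lambda_+$. For $0\le u\le\gamma$, put

$$J(u)=2v(\tau)-v(\tau-u)-v(\tau+u).$$

The efficient influence function of $C(f)$ (Robins et al., 1994) is

$$\phi_f=\{\mathbb E(c_f\mid X)-C(f)\}+\{c_f-\mathbb E(c_f\mid X,A)\}.$$

Let $\sigma_*^2$ be the infimum of $\mathbb E\phi_f^2$ over the *optimal* mixtures, those with $C(f)\le\tau$ and $M(f)=v(\tau)$.

Finally, call a pair $(\mu_-,\mu_+)$ of finite nonnegative measures on $[-1,1]$ *admissible* if

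$$\int e^{su}\,\mu_-(ds)-\int e^{su}\,\mu_+(ds)\ge u\qquad\text{for all }u\in\mathbb R. \tag{5}$$

Writing $\|\mu\|$ for total mass, define

$$\kappa(\lambda_-,\lambda_+)=\inf\big\{\lambda_-\|\mu_-\|-\lambda_+\|\mu_+\|:(\mu_-,\mu_+)\text{ admissible}\big\}. \tag{6}$$

**Proposition 1.**

*(a) If $\gamma>0$, there is a rational $p\in[1,2]$ with $J(u)+u^2\asymp u^p$ as $u\downarrow0$. We have $p=1$ exactly at corners. For fixed $P$ and $q$, we have $p=2$ for all but finitely many $\tau$.*

*(b) For every rational $p\in[1,2]$, some problem has $\gamma>0$, $\sigma_*>0$ and $J(u)\asymp u^p$.*

*(c) We have $(\lambda_--\lambda_+)/e\le\kappa\le\min(\lambda_-/e,\ \lambda_--\lambda_+)$. If $\lambda_+\le e^{-2}\lambda_-$, then $\kappa=\lambda_-/e$.*

*Proof.* See Appendix A. ∎

## 3 Proposed Estimator and Algorithm

### 3.1 Pilot Estimation

Set

$$L=\log n,\qquad t=L^2/\sqrt n,\qquad\delta=Lt,\qquad\epsilon=L^{-1/8},\qquad u_n=n^{-1/5}.$$

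The first $n_1=\lceil n/L\rceil$ observations form the pilot sample, and the other $m=n-n_1$ form the calibration sample. Let $\hat M,\hat C$ be the pilot averages corresponding to (3). Let $g_s$ maximize $\hat M$ over mixtures with $\hat C\le s$, and put $\hat v(s)=\hat M(g_s)$. Define

$$\hat\lambda_\pm=\pm\frac{\hat v(\tau\pm u_n)-\hat v(\tau)}{u_n},\qquad\hat\lambda=\frac{\hat\lambda_-+\hat\lambda_+}2,\qquad\hat p=1+\frac{\log(\hat\lambda_--\hat\lambda_++u_n)}{\log u_n}.$$

### 3.2 Calibration at a Corner

Let $\chi_1,\chi_2,\dots$ list the polynomials with rational coefficients, each truncated to $[-B,B]$. The score $\psi_{f,k}=c_f-\{A-\pi(X)\}\chi_k(X)$ has mean $C(f)$. Denote its variance by $V(f,k)$ and its pilot variance by $\hat V(f,k)$. Choose

$$(f_0,\hat k)\in\operatorname*{argmax}_{f,\ k\le L}\ \{\hat M(f)-\hat\lambda\hat C(f)-\delta\hat V(f,k)\}, \tag{7}$$

and check that $|\hat C(f_0)-\tau|\le2t$. Draw an independent $\zeta\sim N(0,1)$ and compute, on the calibration sample,

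$$Z=\hat\sigma^{-1}\Big[m^{-1/2}\sum_i\{\psi_{f_0,\hat k}(O_i)-\tau\}+\epsilon\zeta\Big],\qquad\hat\sigma^2=\hat V(f_0,\hat k)+\epsilon^2.$$

Let $(\hat\mu_-,\hat\mu_+)$ solve (6) with slopes $\hat\lambda_\pm$ and the added restriction $\|\mu_-\|\le L$. Put $r=(1-\epsilon)\sqrt L$, $\Delta=\hat\sigma/(r\sqrt m)$ and $W_s=\exp(srZ-s^2r^2/2)$. We mix these likelihood ratios as in Robbins (1970):

$$\omega_-=(1+\epsilon)L\Delta\int W_s\,\hat\mu_-(ds),\qquad\omega_+=(1-\epsilon)L\Delta\int W_s\,\hat\mu_+(ds). \tag{8}$$

If $|Z|\le\sqrt L$, the calibrated mixture is

$$\tilde f=(1-\omega_--\omega_+)f_0+\omega_-\,g_{\tau-1/L}+\omega_+\,g_{\tau+1/L}.$$

Otherwise it is $\tilde f=g_{\tau-1/L}$.

### 3.3 Calibration away from Corners

Here we find two nearly optimal rules on either side of $\tau$ and interpolate between them. The map

$$\beta(\vartheta)=r_0(\cos\vartheta_1,\ \sin\vartheta_1\cos\vartheta_2,\ \dots,\ \sin\vartheta_1\cdots\sin\vartheta_{d-1}\cos\vartheta_d)$$

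sends $\mathbb R^d$ onto $\mathcal B$. For $\theta=(\vartheta,\vartheta',y,y')\in\mathbb R^{2d+2}$, let $f_\theta$ put masses $\cos^2y$ and $\sin^2y$ on $\beta(\vartheta)$ and $\beta(\vartheta')$. Define

$$\bar M(\theta)=M(f_\theta),\qquad\bar C(\theta)=C(f_\theta)+\sin^2y'.$$

The last term is a slack variable.

Fix a sign $\pm$ and integers $1\le a<b$. For $z=(\nu,\xi_0,\dots,\xi_b)$, with $\nu$ real and $\xi_i\in\mathbb R^{2d+2}$, write $\theta_z(s)=\sum_i\xi_is^i$. We look for a curve that follows the frontier, in the sense that, as $s\to0$,

$$\bar C(\theta_z(s))=\tau\pm s^a+O(s^{a+1}),\qquad(\bar M-\nu\bar C)(\theta_z(s))=(\bar M-\nu\bar C)(\xi_0)+O(s^b), \tag{9}$$

$$\bar M(\xi_0)=v(\tau),\qquad\nu=v'(\tau),\qquad b/a=p. \tag{10}$$

An *expression* is a polynomial with rational coefficients in $\tau$, the coordinates of $z$, and the values and partial derivatives of $\bar M,\bar C$ at $\xi_0$. By comparing Taylor coefficients, we read (9) as the vanishing of finitely many expressions. A *system* $G$ is a vector of expressions with as many entries as $z$. Its sample version $\hat G$ uses the pilot estimates of $\bar M,\bar C$. Fix a list $(a_k,b_k,G_k)_{k\ge1}$ in which every triple occurs infinitely often.

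For each sign, take the smallest $k\le n$ for which some $\hat z$ satisfies both of the following:

- $\hat G_k(\hat z)=0$, $\|\hat z\|\le k$ and $|\det\nabla\hat G_k(\hat z)|\ge1/k$.
- The sample versions of (9) and (10), using $\hat v(\tau),\hat\lambda,\hat p$, hold to within $\epsilon$.

Taking the first candidate that passes a test is the device of Cover (1973). Put $\theta^\pm=\theta_{\hat z}(\delta^{1/a_k})$, and check that the pilot estimate of $\bar C(\theta^\pm)$ is within $\delta/\sqrt L$ of $\tau\pm\delta$.

Let $j_*=\lceil L\rceil$. From the calibration sample, form $j_*-1$ disjoint blocks of size $\lfloor m/(2j_*)\rfloor$ and a last block of size $\lfloor m/2\rfloor$. Let $\hat T_j(\omega)$ be the estimate from block $j$ of $T(\omega)=(1-\omega)\bar C(\theta^-)+\omega\bar C(\theta^+)$. Starting at $\omega_0=1/2$, run the stochastic approximation (Robbins and Monro, 1951)

$$\omega_j=\Pi_{[0,1]}\Big[\omega_{j-1}-\frac{\hat T_j(\omega_{j-1})-\tau}{2\delta}\Big], \tag{11}$$

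where $\Pi_{[0,1]}$ is projection onto $[0,1]$. The calibrated mixture is $\tilde f=(1-\omega_{j_*})f_{\theta^-}+\omega_{j_*}f_{\theta^+}$.

### 3.4 Algorithm

1. If $g_{\tau-2t}$ does not exist, return the estimator of Fang et al. (2023), or any rule if that is undefined.
2. Compute $\tilde f$ by Section 3.2 if $\hat p\le1+\epsilon$, and by Section 3.3 otherwise. If a required object is undefined or a check fails, put $\tilde f=g_{\tau-2t}$.
3. Return $\hat f=(1-1/n)\tilde f+g_{\tau-2t}/n$.

All selections are made from compact sets, and we take them to be measurable.

## 4 Statistical Theory

We begin with the constraint. This guarantee is uniform over distributions.

**Theorem 2.** *There is an $n_0$, depending only on the design, such that $\mathbb EC(\hat f)<\tau$ whenever $n\ge n_0$ and $\gamma\ge3(\log n)^2/\sqrt n$. The outcome of a future patient then has $\tau$-th quantile at least $q$. In particular, $\hat f$ is valid.*

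*Proof.* See Appendix B. ∎

The next two theorems are the main results.

**Theorem 3.** *At every distribution with $\gamma>0$, the following hold.*

*(a) $\displaystyle\lim_{n\to\infty}\sqrt{n\log n}\,R_n(\hat f)=\sigma_*\kappa(\lambda_-,\lambda_+)$.*

*(b) If $\tau$ is not a corner, then $R_n(\hat f)=O(n^{-p/2}\log^{3p}n)$.*

*(c) $\mathbb E|M(\hat f)-v(\tau)|+\mathbb E\{C(\hat f)-\tau\}_+=O(n^{-1/2})$.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *Let $\check f$ be any valid estimated mixture. At every distribution with $\gamma>0$, the following hold.*

*(a) $\displaystyle\liminf_{n\to\infty}\sqrt{n\log n}\,R_n(\check f)\ge\sigma_*\kappa(\lambda_-,\lambda_+)$.*

*(b) $R_n(\check f)\ge J\big(\sigma_*/(3\sqrt{n\log n})\big)$ for all large $n$.*

*Proof.* See Appendix D. ∎

Together with the example in Section 2.2, these theorems show that $(n\log n)^{-1/2}$ is the best rate a valid estimator can attain at all strictly feasible distributions. By Theorem 4(b), the exponent in Theorem 3(b) is optimal whenever $\sigma_*>0$ and $J(u)\asymp u^p$. The latter condition is automatic when $p<2$.

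One might instead ask that the constraint hold conditionally on the trial, with a prescribed probability. A loss of order $n^{-1/2}$ is then unavoidable whenever the constraint has a positive price.

**Proposition 5.** *Suppose $\gamma>0$ and that $\mathbb 1(Y<q)$ is not almost surely a function of $(X,A)$. Let $\check f$ satisfy $C(\check f)\le\tau$ with probability at least $1-\alpha$ under every distribution with slack at least $\gamma/2$. There is a $c>0$ such that, under $P$ and for all large $n$,*

$$\mathbb P\{v(\tau)-M(\check f)\ge c\lambda_-/\sqrt n\}\ge(1-\alpha)^2/e.$$

*Proof.* See Appendix D. ∎

**Remark 6.** Theorem 3(c) gives the $O_P(n^{-1/2})$ conclusion of Fang et al. (2023) against a benchmark at least as high as theirs. Drawing one $\hat\beta$ from $\hat f$ yields an estimator in their own class, and Theorems 2, 3(a) and 3(b) hold for it unchanged. The assumption $\gamma>0$ excludes only the smallest feasible $\tau$. At that level our algorithm returns their estimator with probability tending to one.

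**Remark 7.** The faster rates also apply to individual trials, in the following sense. The quantity $v(C(\hat f))-M(\hat f)$ is nonnegative. By Jensen's inequality and Theorem 2, its mean is at most $R_n(\hat f)$. Thus $\hat f$ is within $O_P(R_n)$ of the best rule with the same tail probability. If $\lambda_+=0$, no mixture has mean above $v(\tau)$, and $R_n(\hat f)=\mathbb E|M(\hat f)-v(\tau)|$.

## 5 Extension to Dynamic Treatment Regimes

Consider a sequentially randomized trial with a fixed number of stages and observation $O=(X_1,A_1,X_2,A_2,\dots,Y)$. Let $H_j$ be the bounded history before $A_j$. Assume that $\pi_j(H_j)=\mathbb P(A_j=1\mid H_j)$ is known and bounded away from 0 and 1.

A regime $\beta=(\beta_1,\beta_2,\dots)\in\mathcal B$ treats at stage $j$ with probability $\operatorname{expit}(H_j^\top\beta_j)$. Its weight $w_\beta$ is the product of the stagewise weights. A mixture draws $\beta$ once for each patient.

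Reveal the coordinates of $O$ in order, and decompose $c_f-C(f)$ into martingale increments. Let $\phi_f$ be the sum of the increments at the covariates and at $Y$. In $\psi_{f,k}$, subtract $\sum_j\{A_j-\pi_j(H_j)\}\chi_{k,j}(H_j)$, where $k$ now indexes tuples of truncated polynomials. The following result strengthens Theorem 10 of Fang et al. (2023) in the same way.

**Theorem 8.** *With these definitions, Proposition 1(a) and Theorems 2–4 hold for dynamic regimes.*

*Proof.* See Appendix E. ∎

## 6 Discussion

A quantile constraint can be enforced exactly for a future patient at a cost of smaller order than $n^{-1/2}$. We have found the optimal leading constant at every strictly feasible distribution, and the optimal exponent wherever $\sigma_*>0$ and the frontier is at least as curved as a parabola.

The results have three limitations. First, only the constraint guarantee is uniform in $P$. Worst-case regret in treatment choice is of order $n^{-1/2}$ even without a constraint (Kitagawa and Tetenov, 2018), and we claim no uniform regret bound. Second, the estimator is built to establish a statistical limit. It uses global optimization and enumeration, and the $n_0$ supplied by the proof is very large. Third, away from corners our bounds differ by logarithmic factors, and we have no matching lower bound when $J(u)=o(u^2)$ or $\sigma_*=0$. These gaps, and the case of several group-specific constraints, remain open.

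# Appendix

Throughout, $n$ is large, $K$ and $c$ are positive constants, and all bounds written with $O$ or $o$ are nonrandom. In Appendix B they depend only on the design. Elsewhere they may also depend on $P$, $\tau$ and $q$.

## A Proof of Proposition 1

The function expit is holomorphic and bounded on $|\operatorname{Im}z|<\pi/2$. Hence $\vartheta\mapsto w_{\beta(\vartheta)}$ extends holomorphically to a fixed complex neighborhood of $\mathbb R^d$, with a bound uniform in $O$. It follows that $\bar M$ and $\bar C$ are real analytic and periodic, and that each derivative of the weight is bounded by a constant of the design.

The pairs $(C(f),M(f))$ form the convex hull of the pairs given by single rules. An optimal pair at level $s$ lies on its boundary, hence on a supporting line, so it is attained by a mixture of two rules. Using the slack variable, we obtain

$$v(s)=\max\{\bar M(\theta):\bar C(\theta)=s\},\qquad\min C\le s\le1. \tag{A.1}$$

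We use the following standard facts (Bierstone and Milman, 1988; van den Dries and Miller, 1996). Sets and functions defined from analytic functions on compact boxes by finitely many inequalities, Boolean operations and quantifiers are globally subanalytic.

- **(F1)** A bounded globally subanalytic function of one variable is analytic off a finite set. On each side of any point, it has a convergent expansion in fractional powers.
- **(F2)** If $\xi$ is in the closure of a subanalytic set, some analytic curve $\theta(s)$ has $\theta(0)=\xi$ and lies in the set for small $s>0$.
- **(F3)** (Łojasiewicz.) If $F$ is analytic on $\mathbb R^d$ and has a zero, then on each compact set $\operatorname{dist}(\cdot,F^{-1}(0))\le K|F|^\eta$ for some $\eta\in(0,1]$.

*Part (a).* By (A.1), $v$ is globally subanalytic. Apply (F1) to $J(u)+u^2$, and note that $J\ge0$ and $J(u)/u\to\lambda_--\lambda_+$. Wherever $v$ is analytic, $J(u)=O(u^2)$.

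*Part (b).* Section 2.2 gives $p=1$. Otherwise write $p=b/a$ with $a<b$ both even, and take $d=1$ and $\pi=1/2$.

The span $\mathcal S$ of the functions $\beta\mapsto\operatorname{expit}(x\beta)-1/2$, $0<x\le1$, is dense among odd $C^b$ functions on $[-r_0,r_0]$. Indeed, all odd Taylor coefficients of expit are nonzero. Expanding in $x$ shows that a continuous functional vanishing on $\mathcal S$ vanishes on every odd polynomial.

A dense subspace meets each closed subspace of finite codimension densely. We can therefore choose $\varphi_1,\varphi_2\in\mathcal S$ with the following properties, which consist of finitely many linear conditions and a relatively open condition:

- $\varphi_1$ has zeros of order exactly $a$ at $r_0/3$ and $2r_0/3$, and has opposite signs near these two points.
- $\max\varphi_2-\varphi_2$ vanishes only at these two points, to order exactly $b$.

Write $\varphi_i(\beta)=\mathbb E[h_i(X)\{\operatorname{expit}(X\beta)-1/2\}]$ with $X$ uniform on a finite set. For $m_0\in(q(1-\tau),1-\tau)$ and small $c$, there is an outcome in $\{0,q,1\}$ with

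$$\mathbb P(Y<q\mid X,A)=\tau+c(A-\tfrac12)h_1(X),\qquad\mathbb E(Y\mid X,A)=m_0+c(A-\tfrac12)(h_1+h_2)(X).$$

Then $C=\tau+c\varphi_1$ and $M=m_0+c(\varphi_1+\varphi_2)$, and both $\gamma$ and $\sigma_*$ are positive. For single rules,

$$v(\tau)+(C-\tau)-M=c(\max\varphi_2-\varphi_2)\ge c'|C-\tau|^p.$$

Jensen's inequality extends this lower bound to mixtures. Near the two chosen points, the reverse bound holds with another constant. Hence $J(u)\asymp u^p$.

*Part (c).* Taking $u=0$ and $u=1$ in (5) gives

$$\|\mu_-\|\ge\|\mu_+\|,\qquad\|\mu_-\|\ge e^{-1}+e^{-2}\|\mu_+\|. \tag{A.2}$$

These imply both lower bounds. The inequalities $e^{u-1}\ge u$ and $e^u-1\ge u$ supply admissible pairs that give the upper bounds. ∎

## B Proof of Theorem 2

Let $\Omega_j$ be the event on which both of the following hold:

- The pilot estimates of $\bar M,\bar C$ and of their derivatives up to order $j$ have uniform error at most $t$.
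- $|\hat V(f,k)-V(f,k)|\le t$ for all $f$ and all $k\le L$.

On $\Omega_0$, the errors of $\hat M$ and $\hat C$ are at most $t$ for every mixture. We write $\mathbb E_1,\mathbb P_1$ for conditioning on the pilot sample.

**Lemma 9.** *For each fixed $j$, $\mathbb P(\Omega_j^c)\le n^{-3}$ for large $n$, uniformly in $P$.*

*Proof.* Consider a periodic family of functions of $O$ whose parameter derivatives are bounded by constants of the design. Sobolev's inequality bounds the squared supremum of its pilot error by a constant times the sum of finitely many squared $L^2$ norms of derivatives of that error. Each has mean at most $K/n_1$. By the bounded differences inequality, the supremum exceeds $ct$ with probability at most $\exp(-c'n_1t^2)\le\exp(-c'L^3)$.

Apply this to the derivatives of $w_{f_\theta}Y$ and $c_{f_\theta}$, and to $\psi_{\beta,k}$ and $\psi_{\beta,k}\psi_{\beta',k}$ for $k\le L$. The first two moments for mixtures are integrals of these. A union bound completes the proof. ∎

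**Lemma 10.** *On $\Omega_0$, if Section 3.2 is used and its check passes, then $\omega_-+\omega_+\le1$ whenever $|Z|\le\sqrt L$, and $\mathbb E_1C(\tilde f)\le\tau$.*

*Proof.* Put $z_0=\sqrt L$ and $h_1=\epsilon z_0/2$, so that $h_1^2=L^{3/4}/4$. For $|Z|\le z_0$ and $|s|\le1$,

$$W_s\le\exp(rz_0-r^2/2)=\exp(z_0^2/2-2h_1^2)=\sqrt n\,e^{-2h_1^2}. \tag{B.1}$$

Since $\|\hat\mu_\pm\|\le L$ and $\Delta\le K/\sqrt n$, the first claim follows.

Let $U_0=C(f_0)-\tau$ and $h=\sqrt mU_0/\hat\sigma$. Then $U_0=\Delta rh$, $|U_0|\le3t$ and $|rh|\le3L^3$. Define

$$I_\pm=\int\mathbb E_1[W_s;\,|Z|\le z_0]\,\hat\mu_\pm(ds),\qquad\alpha=\mathbb P_1(|Z|>z_0).$$

Because $C(g_{\tau\pm1/L})-C(f_0)\le\pm1/L+4t$ and $tL=o(\epsilon)$,

$$\mathbb E_1C(\tilde f)-\tau\le\Delta\{rh-(1+\epsilon/2)I_-+(1-\epsilon/2)I_+\}-\frac{\alpha}{2L}. \tag{B.2}$$

The scores are bounded, $\hat\sigma\ge\epsilon$, and $\operatorname{Var}_1Z=1+O(t/\epsilon^2)$. Expanding the cumulant generating function of one score gives

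$$\big|\log\mathbb E_1e^{yZ}-yh-y^2/2\big|\le K\Big(\frac{y^2t}{\epsilon^2}+\frac{|y|^3}{\epsilon^3\sqrt m}\Big)\le n^{-1/4},\qquad|y|\le L. \tag{B.3}$$

Let $\mathbb Q_y$ be $\mathbb P_1$ tilted by $e^{yZ}$. Chernoff's bound and (B.3) yield

$$\mathbb Q_y(|Z-h-y|\ge x)\le4e^{-x^2/2},\qquad x\ge0,\quad|y|+x\le L. \tag{B.4}$$

*Case $|h|\le h_1$.* Here $|h+sr|\le z_0-h_1$, so (B.4) gives $\mathbb Q_{sr}(|Z|>z_0)\le4e^{-h_1^2/2}=o(\epsilon)$. Together with (B.3), this shows that

$$I_\pm=\{1+o(\epsilon)\}\int e^{srh}\,\hat\mu_\pm(ds). \tag{B.5}$$

By (5) with $u=rh$, the term in braces in (B.2) is nonpositive.

*Case $|h|>h_1$.* We show that the last term of (B.2) dominates. The estimates are symmetric in the sign of $h$, so assume $h>0$. Put $\bar h=\min(h,z_0)$ and $\Gamma=\bar hz_0-\bar h^2/2$, and note that $\Gamma\ge h_1^2$.

Take $y=z_0-\bar h+3$. The event $|Z-h-y|<3$ implies $Z>z_0$, and by (B.4) it has $\mathbb Q_y$-probability at least $1/2$. Undoing the tilt gives $\alpha\ge\frac14e^{-y^2/2-3y}$. Therefore

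$$\sqrt n\,\alpha\ge\exp(\Gamma-K\sqrt L).$$

If $h\le z_0$, use $\mathbb 1(Z\le z_0)\le e^{(h-h_1)(z_0-Z)}$, (B.3), and $z_0-sr\ge2h_1$ to obtain

$$\mathbb E_1[W_s;\,|Z|\le z_0]\le2\exp\{\Gamma+h_1^2/2-h_1(z_0-sr)\}\le2e^{\Gamma-h_1^2}.$$

If $h>z_0$, the same final bound follows from (B.1). In both cases $\sqrt n\,\Delta(|rh|+I_+)\le KL^3e^{\Gamma-h_1^2}$. Since $h_1^2/\sqrt L\to\infty$, the right side of (B.2) is negative. ∎

**Lemma 11.** *On $\Omega_0$, suppose Section 3.3 is used and its check passes. Put $U_j=T(\omega_j)-\tau$. Then $|\mathbb E_1U_{j_*}|\le n^{-3}$ and $\mathbb E_1U_{j_*}^2\le K/n$.*

*Proof.* The check implies that $\rho=1-\{T(1)-T(0)\}/(2\delta)$ satisfies $|\rho|\le2/\sqrt L$. It also implies that the range of $T-\tau$ on $[0,1]$ contains $[-\delta/2,\delta/2]$ and is contained in $[-2\delta,2\delta]$.

Before projection, (11) reads

$$U_j=\rho U_{j-1}-(1-\rho)N_j,\qquad N_j=(\hat T_j-T)(\omega_{j-1}).$$

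The noise $N_j$ is bounded and has mean zero given the past. Projection can only reduce $|U_j|$, and it is needed only if $|N_j|>\delta/8$. By Hoeffding's inequality, this has probability at most $2e^{-cL^5}$. Writing $m_j$ for the size of block $j$, we obtain

$$|\mathbb E_1U_j|\le|\rho||\mathbb E_1U_{j-1}|+n^{-4},\qquad\mathbb E_1U_j^2\le\rho^2\mathbb E_1U_{j-1}^2+K/m_j.$$

Iterating gives the first claim and $\mathbb E_1U_{j_*-1}^2\le KL/n$. The last step gives the second claim, since $\rho^2\le4/L$. ∎

*Proof of Theorem 2.* If $\gamma\ge3t$, then on $\Omega_0$ the mixture $g_{\tau-2t}$ exists and has $C\le\tau-t$. In Section 3.3 we have $C(\tilde f)-\tau\le U_{j_*}$, because the slack variable is nonnegative. Lemmas 10 and 11 therefore give $\mathbb E_1C(\tilde f)\le\tau+n^{-3}$ in every case. Hence

$$\mathbb EC(\hat f)-\tau\le(n^{-3}-t/n)\mathbb P(\Omega_0)+\mathbb P(\Omega_0^c)<0.\qquad∎$$

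## C Proof of Theorem 3

We work on $\Omega_j$, for a fixed $j\ge1$ chosen below. Its complement and Step 3 of the algorithm contribute $O(1/n)$, so it suffices to study $\tilde f$.

For $s\ge\tau-\gamma/2$, we have $v(s-t)-t\le\hat v(s)\le v(s+t)+t$. Since $v$ is Lipschitz on a neighborhood of this range,

$$|\hat v(s)-v(s)|+|M(g_s)-v(s)|=O(t). \tag{C.1}$$

As $t=o(u_n^2)$, it follows that $\hat\lambda_\pm\to\lambda_\pm$ and $\hat p=p+O(1/L)$. If $p>1$, then also $\hat\lambda-v'(\tau)=O(u_n^{p-1}+t/u_n)=o(\epsilon)$. In particular, the algorithm uses Section 3.2 exactly when $p=1$.

### C.1 Corners

For $\nu\in[\lambda_+,\lambda_-]$, the function $\ell_\nu(f)=v(\tau)+\nu\{C(f)-\tau\}-M(f)$ is nonnegative. Let $\ell=\ell_\lambda$ with $\lambda=(\lambda_-+\lambda_+)/2$. Since $\ell_\nu$ is affine in $\nu$ and $\hat\lambda\to\lambda$,

$$\ell\ge\tfrac12(\lambda_--\lambda_+)|C-\tau|,\qquad\ell_{\hat\lambda}\ge\ell/2. \tag{C.2}$$

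Thus the zeros of $\ell$ are exactly the optimal mixtures, and $\ell_{\hat\lambda}$ vanishes at each of them.

Represent $f_0$ by a measure on $\vartheta\in[0,2\pi]^d$. Move each $\vartheta$ to a nearest zero of $\ell(\beta(\cdot))$, and call the resulting optimal mixture $f'$. By (F3) and Jensen's inequality, the mean displacement is at most $K\ell(f_0)^\eta$.

Now compare $(f_0,\hat k)$ with $(f',\hat k)$ in (7). The pilot errors of $M$ and $C$ are $O(t)$-Lipschitz in $\vartheta$, and $\hat V$ changes by at most a constant times the mean displacement. Hence

$$\ell(f_0)/2\le K(t+\delta)\ell(f_0)^\eta.$$

Since $\ell$ is bounded, this gives $\ell(f_0)=O(\delta)$ and then $\ell(f_0)=O(\delta^{1+\eta})$. By (C.2),

$$|C(f_0)-\tau|+|M(f_0)-v(\tau)|=O(\delta^{1+\eta}). \tag{C.3}$$

So the check passes, and $h=O(n^{-c})$ in the notation of Lemma 10.

Next we bound $\hat\sigma$. For any $f$,

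$$c_f-C(f)=\phi_f+\{A-\pi(X)\}\chi_f(X),\qquad\chi_f=\mathbb E(c_f\mid X,A=1)-\mathbb E(c_f\mid X,A=0).$$

Here $|\chi_f|\le B$, and $\phi_f$ is orthogonal to every $\{A-\pi(X)\}\chi(X)$. The $\chi_k$ approximate $\chi_f$ in $L^2(P)$, so $\inf_kV(f,k)=\mathbb E\phi_f^2$. Comparison in (7) with a fixed optimal $f$ and a fixed $k$ gives $\hat V(f_0,\hat k)\le V(f,k)+O(t/\delta)$. Therefore $\hat\sigma\le\sigma_*+o(1)$.

Every fixed admissible pair eventually satisfies $\|\mu_-\|\le L$. Hence $\hat\lambda_-\|\hat\mu_-\|-\hat\lambda_+\|\hat\mu_+\|\le\kappa+o(1)$. By (A.2) and $\lambda_->\lambda_+$, the masses are bounded. The same inequality therefore holds with the true slopes.

By (B.5), $I_\pm=\|\hat\mu_\pm\|+o(1)$. By (B.4) with $y=0$, we have $\alpha\le4e^{-(z_0-|h|)^2/2}=O(n^{-1/2})$. By (C.1) and (C.3),

$$M(g_{\tau\pm1/L})-M(f_0)=\pm\{\lambda_\pm+o(1)\}/L.$$

Combining these facts with (8),

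$$\begin{aligned}v(\tau)-\mathbb E_1M(\tilde f)&=\Delta\{\lambda_-\|\hat\mu_-\|-\lambda_+\|\hat\mu_+\|+o(1)\}+O(n^{-1/2}/L)+O(\delta^{1+\eta})\\&\le\frac{\sigma_*\kappa+o(1)}{\sqrt{nL}}.\end{aligned}$$

With Theorem 4(a), this proves part (a) at a corner. Taking the absolute value of each contribution gives $\mathbb E_1|M(\tilde f)-v(\tau)|=O((nL)^{-1/2})$. Also $\mathbb E_1\{C(\tilde f)-\tau\}_+\le|U_0|+\Delta I_+$, which has the same order. This proves part (c) at a corner.

### C.2 Other levels

The next lemma adapts the desingularization argument of Wilkie (1996). It is related to the deflation of singular equations (Leykin et al., 2006).

**Lemma 12.** *Let $\mathcal A$ be a ring of analytic functions on $\mathbb R^N$ that contains the rational polynomials and is closed under differentiation. Let $E$ be the common zero set of some elements of $\mathcal A$, and let $F_1,F_2\in\mathcal A$. Suppose the set $S$ of lexicographic maximizers of $(F_1,F_2)$ on $E$ is nonempty. Then some $z^0\in S$ and $G\in\mathcal A^N$ satisfy $G(z^0)=0$ and $\det\nabla G(z^0)\ne0$.*

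*Proof.* Choose $z^0\in S$ and $G_1,\dots,G_k\in\mathcal A$ that vanish at $z^0$ and have independent gradients there, with $k\ge0$ as large as possible. Suppose $k<N$.

After relabeling coordinates, $D=\det(\partial_jG_i)_{i,j\le k}$ is nonzero near $z^0$. Locally, the common zeros of the $G_i$ form an analytic graph $\mathcal N$ over a ball in $(z_{k+1},\dots,z_N)$. For $l>k$ and $F\in\mathcal A$, put

$$D_lF=\det\frac{\partial(G_1,\dots,G_k,F)}{\partial(z_1,\dots,z_k,z_l)}\in\mathcal A.$$

By the Schur complement formula, $D_lF=D\,\partial_l(F|_{\mathcal N})$ on $\mathcal N$.

Let $\mathcal I=\{F\in\mathcal A:F(z^0)=0\}$. Maximality of $k$ implies $D_l\mathcal I\subset\mathcal I$. We claim that every $F\in\mathcal I$ vanishes on $\mathcal N$. If not, choose one whose restriction has the least finite order of vanishing at $z^0$. Then some $D_lF\in\mathcal I$ has smaller order, a contradiction.

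It follows that $\mathcal N\subset E$, so $z^0$ maximizes $F_1$ on $\mathcal N$. Hence $D_lF_1\in\mathcal I$ for all $l>k$, and $F_1$ is constant on $\mathcal N$. The same reasoning now applies to $F_2$, so $\mathcal N\subset S$.

Choose a point of $\mathcal N$ whose last coordinate is a rational number $x$. At this point of $S$, the functions $G_1,\dots,G_k,z_N-x$ vanish and have independent gradients. This contradicts the maximality of $k$. ∎

Let $p>1$ and $\lambda=v'(\tau)$. Put $\ell(\theta)=v(\tau)+\lambda\{\bar C(\theta)-\tau\}-\bar M(\theta)\ge0$, and fix a sign.

*A suitable curve exists.* Consider the points of $[0,2\pi]^{2d+2}$ with $\pm(\bar C-\tau)>0$ and $\bar M=v(\bar C)$. By (A.1), the closure of this subanalytic set contains a point $\xi_0$ with $\bar C(\xi_0)=\tau$ and $\bar M(\xi_0)=v(\tau)$.

Take the curve given by (F2). After rescaling $s$ and replacing it by a power, we have $\bar C(\theta(s))=\tau\pm s^a+O(s^{a+1})$, with $b=pa$ an integer. Along the curve, $\ell\le J(|\bar C-\tau|)=O(s^b)$. The Taylor polynomial of the curve of degree $b$, with $\nu=\lambda$, therefore solves (9) and (10).

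*Some such curve is a nonsingular zero of a system.* Keep $a,b$ fixed. Every solution of (9) has $\bar M(\xi_0)\le v(\tau)$. If equality holds, then

$$0\le\ell(\theta_z(s))=\pm(\lambda-\nu)s^a+O(s^{a+1}),$$

so $\pm\nu\le\pm\lambda$. The solutions of (9) and (10) are thus the lexicographic maximizers of $(\bar M(\xi_0),\pm\nu)$ subject to (9).

Apply Lemma 12 to the ring of expressions. Since each triple is listed infinitely often, there are an index $k_0$ and a solution $z^0$ of (9) and (10) with

$$G_{k_0}(z^0)=0,\qquad\|z^0\|<k_0,\qquad|\det\nabla G_{k_0}(z^0)|>1/k_0.$$

*The selected curve is close to a suitable one.* Choose $j$ larger than the order of every derivative occurring in $G_k$ or in (9), for $k\le k_0$ and both signs. On $\Omega_j$, we have $\hat G_k-G_k=O(t)$ in $C^1$ on bounded sets for $k\le k_0$.

The map $z\mapsto z-\nabla G_{k_0}(z^0)^{-1}\hat G_{k_0}(z)$ is a contraction of a ball of radius $Kt$ about $z^0$. Its fixed point passes all the tests, because the errors in (9) and (10) are $o(\epsilon)$. Hence the selected index $k$ is at most $k_0$.

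For each $k\le k_0$, the set

$$\mathcal Z_k=\{z:G_k(z)=0,\ \|z\|\le k,\ |\det\nabla G_k(z)|\ge1/k\}$$

is compact and discrete, hence finite. By compactness, the selected $\hat z$ is within $o(1)$ of some $z\in\mathcal Z_k$. Nonsingularity then gives $\|\hat z-z\|\le K\|G_k(\hat z)\|=O(t)$. This $z$ satisfies (9) and (10) to within $o(1)$. There are only finitely many possible pairs $(k,z)$, so for large $n$ it satisfies them exactly.

*The regret.* A nonnegative function on Euclidean space with Hessian norm at most $K$ satisfies $\|\nabla\ell\|^2\le2K\ell$. It therefore satisfies $\ell(\theta+x)\le2\ell(\theta)+K\|x\|^2$. Comparing $\theta^\pm$ with $\theta_z(\delta^{1/a_k})$, we obtain

$$\bar C(\theta^\pm)=\tau\pm\delta+O(t),\qquad\ell(\theta^\pm)=O(\delta^p+t^2)=O(\delta^p).$$

The check therefore passes. Moreover,

$$v(\tau)-M(\tilde f)=(1-\omega_{j_*})\ell(\theta^-)+\omega_{j_*}\ell(\theta^+)-\lambda U_{j_*},\qquad C(\tilde f)-\tau\le U_{j_*}.$$

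Lemma 11 gives parts (b) and (c). Part (a) follows because $\kappa(\lambda,\lambda)=0$ and, by validity and concavity, $R_n(\hat f)\ge0$. ∎

## D Proofs of Theorem 4 and Proposition 5

The argument is a change of measure in the spirit of Brown and Low (1996). Write $R_n=R_n(\check f)$ and $U=C(\check f)-\tau$, with $C$ evaluated at the fixed distribution $P$. Let $U_+,U_-$ be the positive and negative parts of $U$. Validity gives $\mathbb EU_+\le\mathbb EU_-$ and $R_n\ge0$. Theorem 4 is immediate if $\sigma_*=0$, so assume $\sigma_*>0$.

**Lemma 13.** *Suppose that, along a subsequence, $R_n\to0$ and $\sqrt{nL}\,\mathbb EU_-$ is bounded. Then, along a further subsequence, $\sqrt{nL}\,\mathbb EU_\pm\to\sigma\|\mu_\pm\|$ for some $\sigma\ge\sigma_*$ and some admissible pair.*

*Proof.* The averaged mixtures $\mathbb E\check f$ have a weakly convergent subsequence, and its limit $f^*$ is optimal. Put $\sigma^2=\mathbb E\phi_{f^*}^2$ and

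$$\phi=\phi_{f^*}/\sigma=\phi_1(X)+\phi_2(O),\qquad S_n=(nL)^{-1/2}\sum_{i=1}^n\phi(O_i).$$

Here $\phi_1,\phi_2$ are bounded, $\mathbb E\phi_1=0$ and $\mathbb E(\phi_2\mid X,A)=0$.

Fix $u\in\mathbb R$, put $x=u/\sqrt{nL}$, and let $dP_u=(1+x\phi_1)(1+x\phi_2)\,dP$. This distribution has the same $\pi$ and has slack at least $\gamma/2$. Uniformly in $f$,

$$C_{P_u}(f)=C(f)+x\,\mathbb E(c_f\phi)+O(x^2).$$

The functional $f\mapsto\mathbb E(c_f\phi)$ is bounded, affine and weakly continuous. It equals $\sigma$ at $f^*$.

The likelihood ratio of the sample is $\exp\{uS_n+O(1/L)\}$, with a nonrandom bound on the remainder. It tends to one in probability, so the two sample distributions merge in total variation. Validity at $P_u$ now gives

$$\sqrt{nL}\;\mathbb E_{P_u}(U_--U_+)\ge u\sigma+o(1). \tag{D.1}$$

Define measures on $\mathbb R$, not depending on $u$, by

$$\mu_{n,\pm}(\cdot)=\sigma^{-1}\sqrt{nL}\;\mathbb E[U_\pm;\,S_n\in\cdot\,].$$

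Their masses are bounded. For $|y|\le2L$, we have $\log\mathbb Ee^{yS_n}=y^2/(2L)+o(1)$. Hence, for every $\eta>0$,

$$\mathbb E[e^{|uS_n|};\,|S_n|>1+\eta]\le e^{-(1+\eta)L}\,\mathbb Ee^{(L+|u|)|S_n|}=O(n^{-1/2-\eta}).$$

Since $|U|\le1$, the measures $\mu_{n,\pm}$ have subsequential weak limits $\mu_\pm$ supported on $[-1,1]$, and their Laplace transforms converge at every $u$. Dividing (D.1) by $\sigma$ and passing to the limit gives (5). ∎

*Proof of Theorem 4.* For (a), we may assume $\lambda_->\lambda_+$, since otherwise $\kappa=0$. Concavity gives

$$R_n\ge\lambda_-\mathbb EU_--\lambda_+\mathbb EU_+\ge(\lambda_--\lambda_+)\mathbb EU_-.$$

Lemma 13 therefore applies to any subsequence on which $\sqrt{nL}\,R_n$ has a finite limit. That limit is at least $\sigma(\lambda_-\|\mu_-\|-\lambda_+\|\mu_+\|)\ge\sigma_*\kappa$.

For (b), put $J_\pm(x)=v(\tau)\pm\lambda_+x-v(\tau\pm x)$. These functions are convex and nondecreasing, vanish at zero, and sum to $J$. Also $J_+$ is $\lambda_+$-Lipschitz, because $v$ is nondecreasing. By Jensen's inequality,

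$$R_n\ge\lambda_+(\mathbb EU_--\mathbb EU_+)+J_-(\mathbb EU_-)+J_+(\mathbb EU_+)\ge J(\mathbb EU_-).$$

If (b) failed along a subsequence, then $R_n\to0$ and $\sqrt{nL}\,\mathbb EU_-\le\sigma_*/3$ along it. Lemma 13 would give $\|\mu_-\|\le1/3$, contradicting (A.2). ∎

*Proof of Proposition 5.* Let $\varrho=\mathbb P(Y<q\mid X,A)$ and

$$dP'=[1+n^{-1/2}\{\mathbb 1(Y<q)-\varrho\}]\,dP.$$

Then $P'$ has the same $\pi$ and has slack at least $\gamma/2$. For every mixture, $C_{P'}(f)\ge C(f)+c/\sqrt n$, where $c=\min_\beta\mathbb E\{w_\beta\varrho(1-\varrho)\}>0$. The event $U\le-c/\sqrt n$ therefore has probability at least $1-\alpha$ under $P'$.

The likelihood ratio of the sample has second moment at most $(1+1/n)^n\le e$. By the Cauchy–Schwarz inequality, the event has probability at least $(1-\alpha)^2/e$ under $P$. On this event, concavity gives $M(\check f)\le v(\tau)-c\lambda_-/\sqrt n$. ∎

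## E Proof of Theorem 8

The single-stage structure was used in three places.

First, we used that the weight is nonnegative and has a uniformly bounded holomorphic extension. A finite product of stagewise weights has both properties, and sequential randomization gives (3).

Second, Appendix C.1 used $\inf_kV(f,k)=\mathbb E\phi_f^2$. The martingale increment of $c_f$ at $A_j$ has the form $\{A_j-\pi_j(H_j)\}\chi_{f,j}(H_j)$ with $|\chi_{f,j}|\le B$. Every function of this form is orthogonal to $\phi_f$. Approximating each $\chi_{f,j}$ by truncated polynomials gives the identity.

Third, Lemma 13 used a perturbation that preserves the randomization probabilities. Write $\phi=\sum_j\phi_j$ as the sum of its martingale increments at the covariates and at $Y$, and take the density $\prod_j(1+x\phi_j)$. Each factor changes only the conditional law of its own coordinate, so every $\pi_j$ is preserved. The density equals $1+x\phi+O(x^2)$, and $\mathbb E(c_{f^*}\phi)=\sigma$ by orthogonality.

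All other steps apply as written. ∎
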